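# The Worst Seeds of the Dirichlet Classifier Can Be Found in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet classifier labels the nodes of a graph by diffusing heat from labeled seeds and comparing each temperature with the mean. On a simple block model, it is correct wherever the seeds are placed. We ask whether such a guarantee can be checked on an arbitrary graph. Because of the centering, finding the worst seeds is an optimal stopping problem with a *signed* initial distribution, a type of problem on which local search fails. We prove that it can nevertheless be solved exactly in polynomial time, for any linear function of the temperatures. As a consequence, consistency for all seed sets is decidable in polynomial time for each fixed number of labels. We also show that it is coNP-complete when the number of labels is unbounded.

## 1 Introduction

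A body held at prescribed temperatures $y$ on a set $S$ reaches an equilibrium $T$ given by

$$\nabla^2T=0\ \text{ outside } S,\qquad T=y\ \text{ on } S.$$

The equilibrium is linear in $y$. Its dependence on $S$ is much less simple, since a new boundary point may heat or cool the body depending on the other boundary points.

On graphs, this equation underlies the semi-supervised classifier of Zhu et al. (2003), where $S$ is the set of labeled nodes, or *seeds*. De Lara and Bonald (2020) subtract the mean temperature before assigning labels. They prove that the resulting *Dirichlet classifier* is correct on a deterministic block model for every seed set that meets all blocks (see also Bonald and de Lara, 2023). Their proof rests on an explicit solution. A general graph has no such formula and exponentially many seed sets. *Can one still find the seeds that are worst for a given prediction?*

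Without centering, the answer is classical. The score of a node is the expected payoff of a random walk stopped at the seeds, and dynamic programming gives a stopping set that is optimal from all starting points at once (Dynkin, 1963). Centering subtracts the payoff of a second walk, started uniformly at random. One set must now make the first payoff small and the second large.

The closest algorithmic results do not cover this conflict. Abebe et al. (2018) and Chan et al. (2019) choose how strongly each node is held at its own value so as to minimize the sum of the equilibrium values. All weights are then positive, and local optima are global. Bojchevski and Günnemann (2019) certify label propagation against changes of edges, with a nonnegative initial distribution. Han et al. (2022) optimize over supports by submodular minimization, but their objective is an energy rather than an arbitrary linear function of its minimizer. For Markov decision processes, Gerlach et al. (2025) compare reachability probabilities from two initial states under one memoryless deterministic policy, and list the inequality problem only as being in NP. In the continuum, Buttazzo and Velichkov (2018) study the existence of optimal domains for data of changing sign.

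We show that any linear function of $T$ can be minimized over $S$ in polynomial time, whatever the signs of its coefficients and of $y$. To our knowledge, this is new. The reason is that any mixture of equilibria can be rewritten as a mixture of *totally ordered* equilibria, which can be peeled off from the hottest to the coldest. This plan is modeled on the greedy decomposition behind the extension of submodular functions (Lovász, 1983). Separating positive and negative parts, as we do, is also a device of Han et al. (2022).

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 contains the main results, Section 5 some examples and Section 6 the conclusion.

## 2 Dirichlet problem with variable seeds

We first state the problem and put it in a reduced form. All data are rational, and running times refer to their binary size. Inequalities between vectors are entrywise. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $e_i$ is the $i$-th unit vector.

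### 2.1 Heat equation

Let $A$ be the adjacency matrix of a connected weighted graph with $n$ nodes and $D$ its degree matrix. Let $L=D-A$ and $P=D^{-1}A$. Each node $i$ comes with a temperature $y_i$, which is imposed only if $i$ is a seed. For a nonempty seed set $S$, the equilibrium $T^S$ is the unique solution to

$$T_i=y_i\quad(i\in S),\qquad T_i=(PT)_i\quad(i\notin S).$$

Nodes outside $S$ are *free*. Given sets $\emptyset\ne S_0\subseteq S_1$ and a vector $\gamma$, we want to solve

$$\min_{S_0\subseteq S\subseteq S_1}\ \gamma^\top T^S. \tag{1}$$

The nodes of $S_0$ are *mandatory* seeds. Those of $S_1\setminus S_0$ are *optional* seeds, and we number them $1,\dots,m$.

### 2.2 Reduced problem

For an optional seed $i$ and $j\in S_1$, let $\tilde P_{ij}$ be the probability that the walk started at $i$ is at $j$ on its first visit to $S_1$ after time 0. These numbers are obtained from a linear system. The temperatures outside $S_1$ are fixed averages of those on $S_1$, and $(PT^S)_i=\sum_{j\in S_1}\tilde P_{ij}T^S_j$.

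Let $Q=(\tilde P_{ij})_{i,j\le m}$. This matrix is nonnegative, and its spectral radius is less than 1 because the walk eventually reaches $S_0$. In particular $(I-Q)^{-1}\ge0$. Set

$$\alpha_i=\sum_{j\in S_1}\tilde P_{ij}y_j-y_i,\qquad \hat u=\alpha+Qu\quad\text{for } u\in\mathbb R^m .$$

In the variables $u_i=T_i-y_i$, a seed satisfies $u_i=0$ and a free node satisfies $u_i=\hat u_i$. We call $u$ *pure* if $u_i\in\{0,\hat u_i\}$ for all $i$. The pure vectors are exactly the equilibria allowed in (1). They are finite in number and have polynomial size. Since $T^S$ is a fixed nondecreasing affine function of $u$, problem (1) amounts to minimizing an affine function over pure vectors.

### 2.3 Extensions

The reduction does not use the symmetry of $A$. It applies to any stochastic matrix $P$ for which $S_0$ can be reached from every state, and so does our solution to (1).

This lets the temperatures of the seeds vary as well. Suppose that node $j$ may be free or held at any one of $r\ge0$ given temperatures. Replace it by a directed path $j_0\to\dots\to j_r$, where $j_r$ moves to $k_0$ with probability $P_{jk}$. Make $j_0,\dots,j_{r-1}$ optional seeds carrying these temperatures, with $j_{r-1}$ mandatory if $j$ is not allowed to be free. The first seed on the path, if there is one, determines the status of $j$. The temperature of $j$ is read at $j_0$.

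## 3 Certification algorithm

We now relate (1) to classification, and describe the membership test that we use to solve it.

### 3.1 Margins

Suppose there are $K\ge2$ labels. Let $T^{(k)}$ be the equilibrium when the seeds of label $k$ are held at 1 and the other seeds at 0. Write $\bar T$ for the mean of a vector $T$. The Dirichlet classifier gives a free node $i$ the label $k$ that maximizes

$$\Delta^{(k)}_i=T^{(k)}_i-\bar T^{(k)}.$$

Ties count as errors. By linearity, the *margin* of $k$ over $l$ is

$$\Delta^{(k)}_i-\Delta^{(l)}_i=\Big(e_i-\frac1n\mathbf 1\Big)^{\!\top}T, \tag{2}$$

where $T$ is the equilibrium with seeds of label $k$ at $1$, seeds of label $l$ at $-1$ and other seeds at $0$. Minimizing a margin is thus an instance of (1) in which both $\gamma$ and $y$ change sign.

Note that $\sum_k\Delta_i^{(k)}=0$. If every label has a seed, then $1/n\le\bar T^{(l)}\le1-1/n$ for all $l$, so that

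$$T_i^{(k)}>1-\frac1n\quad\Longrightarrow\quad \Delta^{(k)}_i>0>\Delta^{(l)}_i\ \text{ for all } l\ne k. \tag{3}$$

### 3.2 Lifted temperatures

Allow each $u_i$ to lie anywhere between $0$ and $\hat u_i$:

$$F=\{u\in\mathbb R^m:\ -\hat u^-\le u\le\hat u^+\}.$$

This set contains the pure vectors and is in general not convex. It is compact, since $|u|\le|\alpha|+Q|u|$ on $F$. Define the *lift*

$$\ell(u)=(1,u^+,u^-)\in\mathbb R^{1+2m}.$$

Let $\mathcal P$ be the convex hull of $\ell(F)$, and $\mathcal C$ the cone generated by $\mathcal P$. For a point $z=(t,a,b)$, let

$$c(z)=(I-Q)(a-b)-t\alpha,\qquad\text{so that}\qquad c(\ell(u))=u-\hat u.$$

### 3.3 Decomposition

Each optional seed $i$ has a *phase* $\sigma_i\in\{1,2,3\}$. Let $\phi_1(x)=x^+$, $\phi_2(x)=0$ and $\phi_3(x)=x$, and define

$$\Phi_\sigma(u)_i=\phi_{\sigma_i}(\hat u_i).$$

The following is a standard fact of optimal stopping. Lemmas 1 to 3 are proved in the appendix.

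**Lemma 1.** *The map $\Phi_\sigma$ has a unique fixed point $v^\sigma$, which is pure and computable in polynomial time. If $u\le\Phi_\sigma(u)$ then $u\le v^\sigma$. If $u\ge\Phi_\sigma(u)$ then $u\ge v^\sigma$.*

The *budgets* of $\sigma$ are the following linear forms in $z=(t,a,b)$:

- $a_i$, for each $i$ with $\sigma_i=1$;
- $c_i(z)$, for each $i$ with $\sigma_i=2$ and $\hat v^\sigma_i<0$.

The algorithm subtracts $\ell(v^\sigma)$ from $z$ until a budget runs out, and then advances the phase of the corresponding node.

**Algorithm 1: Ordered decomposition**

*Input:* a point $z=(t,a,b)$ with $t=1$.

1. Set $\sigma\leftarrow(1,\dots,1)$.
2. While $t>0$:
   - If some node $i$ has a budget that is $\le0$ at $z$, pick one such node and set $\sigma_i\leftarrow\sigma_i+1$.
   - Otherwise, let $\lambda$ be the largest number such that $t$ and all budgets are nonnegative at $z-\lambda\ell(v^\sigma)$. Record $(\lambda,v^\sigma)$ and set $z\leftarrow z-\lambda\ell(v^\sigma)$.
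3. Accept if $z=0$, and reject otherwise.

### 3.4 Time complexity

There are at most $2m$ changes of phase. Each subtraction is followed by a change of phase or by the end of the loop, so there are at most $2m+1$ subtractions. A subtraction has the form

$$z\mapsto z-\frac{f(z)}{f(\ell(v^\sigma))}\,\ell(v^\sigma),$$

where $f$ is a linear form that reaches zero at that step. This is a linear map whose matrix has polynomial size. A product of $2m+1$ such matrices also has polynomial size, so Algorithm 1 runs in polynomial time.

## 4 Analysis

We prove that Algorithm 1 decides membership in $\mathcal P$, and then derive the main results.

### 4.1 Uncrossing

The first lemma shows that nothing is lost by passing from pure vectors to $F$.

**Lemma 2.** *The set $\mathcal P$ is a polytope whose vertices are lifts of pure vectors. A simplex contained in $\mathcal P$, of the same dimension as $\mathcal P$, can be computed in polynomial time.*

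The second lemma is the source of tractability. Two temperature profiles that cross can be traded for two that do not.

**Lemma 3.** *For all $u,u'\in F$, there are $v,w\in F$ such that*

$$v\ge\max(u,u'),\qquad w\le\min(u,u'),\qquad \ell(v)+\ell(w)=\ell(u)+\ell(u').$$

The entrywise maximum and minimum need not belong to $F$, so $v$ and $w$ must in general be pushed further apart.

### 4.2 Correctness of the decomposition

For $z\in\mathcal C$, let $\Gamma(z)$ be the smallest face of the polyhedral cone $\mathcal C$ that contains $z$, and let

$$F(z)=\{u\in F:\ \ell(u)\in\Gamma(z)\}.$$

We use three elementary properties.

- **(a)** If the sum of two points of $\mathcal C$ lies in $\Gamma(z)$, then both points do.
- **(b)** If $u\in F(z)$, then $z-\varepsilon\ell(u)\in\Gamma(z)$ for small $\varepsilon>0$, because $z$ is in the relative interior of $\Gamma(z)$.
- **(c)** The face $\Gamma(z)$ is generated by the lifts of the pure vectors of $F(z)$, by Lemma 2.

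We also define

$$F_\sigma=\{u\in F:\ u_i\le0\text{ if }\sigma_i=2,\quad u_i=\hat u_i\text{ if }\sigma_i=3\}.$$

Every $u\in F_\sigma$ satisfies $u\le\Phi_\sigma(u)$, hence $u\le v^\sigma$ by Lemma 1.

All budgets of $\sigma$ are nonnegative on $\ell(F_\sigma)$. This is clear for $a_i$. If $c_i$ is a budget and $u\in F_\sigma$, then $\hat u_i\le\hat v_i^\sigma<0$, so $u_i\ge\hat u_i$ by the definition of $F$.

**Lemma 4.** *Let $z\in\mathcal C$ be nonzero, with $F(z)\subseteq F_\sigma$. If all budgets of $\sigma$ are positive at $z$, then $v^\sigma\in F(z)$.*

*Proof.* Let $w$ maximize $\sum_iu_i$ over $u\in F(z)$. This sum is linear in $\ell(u)$, so by (c) we can take $w$ pure.

Let $u\in F(z)$. By Lemma 3 and (a), some vector of $F(z)$ dominates both $u$ and $w$. By the choice of $w$, this vector equals $w$. Hence $w$ is the greatest element of $F(z)$.

Let $v=v^\sigma$, so that $v\ge w$. We claim that for every $i$,

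$$v_i-\hat v_i\le w_i-\hat w_i. \tag{4}$$

- *Case $\sigma_i=1$.* Since $a_i>0$, some $u\in F(z)$ has $u_i>0$. Then $v_i\ge w_i>0$. Both vectors are pure, so both sides of (4) vanish.
- *Case $\sigma_i=2$ and $w_i=0$.* Here $v_i=0$, and (4) follows from $\hat v\ge\hat w$.
- *Case $\sigma_i=2$ and $w_i<0$.* Every pure $u\in F(z)$ has $u_i<0$, hence $u_i=\hat u_i$. By (c), $c_i(z)=0$. So $c_i$ is not a budget, which means that $\hat v_i\ge0$. The left side of (4) is $-\hat v_i\le0$ and the right side is $0$.
- *Case $\sigma_i=3$.* Both sides of (4) vanish.

Inequality (4) reads $(I-Q)(v-w)\le0$. Since $(I-Q)^{-1}\ge0$, we get $v\le w$. Thus $v=w\in F(z)$. ∎

**Proposition 1.** *Algorithm 1 accepts $z$ if and only if $z\in\mathcal P$. In that case it writes $z$ as a convex combination of the lifts of at most $2m+1$ totally ordered pure vectors.*

*Proof.* If the algorithm accepts, the recorded pairs write $z$ as a convex combination of lifts of pure vectors, so $z\in\mathcal P$.

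Conversely, let $z\in\mathcal P$. We show that the algorithm preserves the property

$$z\in\mathcal C\quad\text{and}\quad F(z)\subseteq F_\sigma. \tag{5}$$

It holds at the start, when $F_\sigma=F$.

Suppose that the budget $f$ of node $i$ satisfies $f(z)\le0$. By (5) and (c), $f$ is nonnegative on $\Gamma(z)$. By (b), it then vanishes on $\ell(F(z))$. If $\sigma_i=1$, this says that $u_i\le0$ on $F(z)$. If $\sigma_i=2$, it says that $u_i=\hat u_i$ on $F(z)$. In both cases, (5) holds after the change of phase.

Suppose instead that all budgets are positive. Let $\lambda^*$ be the largest number in $[0,\lambda]$ such that $z^*=z-\lambda^*\ell(v^\sigma)$ lies in the closed cone $\mathcal C$. By (a), $z^*\in\Gamma(z)$, so $F(z^*)\subseteq F(z)\subseteq F_\sigma$. If $\lambda^*<\lambda$, then $t$ and all budgets are positive at $z^*$. Lemma 4 and (b) then allow a further subtraction, which contradicts the choice of $\lambda^*$. So $\lambda^*=\lambda$ and (5) is preserved.

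When the loop ends, $z\in\mathcal C$ and $t=0$. Hence $z=0$ and the algorithm accepts.

Finally, a node moves to phase 2 only when $v_i^\sigma\ge0$, and to phase 3 only when $v_i^\sigma=0>\hat v_i^\sigma$. If $\sigma'$ is the new vector of phases, we thus have $v^\sigma\ge\Phi_{\sigma'}(v^\sigma)$. Lemma 1 gives $v^\sigma\ge v^{\sigma'}$, so the recorded vectors are ordered. ∎

In particular, the expected temperatures under any random choice of seeds can be reproduced with at most $2m+1$ seed sets, each at least as hot as the next at every node.

### 4.3 Worst seeds

We can now solve problem (1).

**Theorem 1.** *Let $P$ be a stochastic matrix, and let $S_0\subseteq S_1$ be sets of states such that $S_0$ can be reached from every state. For all vectors $y$ and $\gamma$, a set $S$ minimizing $\gamma^\top T^S$ subject to $S_0\subseteq S\subseteq S_1$ can be computed in polynomial time.*

*Proof.* The objective is an affine function of $u=u^+-u^-$, hence a linear function of $\ell(u)$. By Lemma 2, its minimum over pure vectors equals its minimum over $\mathcal P$.

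We use the following theorem of Yudin and Nemirovskii (see Grötschel et al., 1988, Section 4.3). Suppose that a convex body is given by a membership oracle, a ball that it contains and a ball that contains it. Then the minimum of a linear function on the body can be approximated within $\varepsilon$ in oracle time polynomial in the size of these data and in $\log(1/\varepsilon)$.

If $\mathcal P$ is a point, there is nothing to prove. Otherwise, we work in its affine hull, which is given by the simplex of Lemma 2. This simplex has rational vertices of polynomial size, so it yields an inner ball of polynomial size centered at its barycenter. The bound $|u|\le(I-Q)^{-1}|\alpha|$ yields an outer ball. Algorithm 1 is the membership oracle.

The minimum is attained at a pure vector, so it is a rational number whose size has a known polynomial bound. It is therefore recovered exactly, by continued fractions, from an approximation with polynomially many digits.

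To find an optimal set, go through the optional seeds in turn. Add the current node to $S_0$ if this leaves the minimum unchanged, and remove it from $S_1$ otherwise. ∎

### 4.4 Classification

Give each node a nonempty list of possible statuses among "free" and "seed of label $k$", for $k=1,\dots,K$. Assume that at least one node cannot be free. A *scenario* picks one status from each list. Scenarios can describe seeds that may be missing, added or mislabeled.

**Corollary 1.** *For any node $i$ that is free in all scenarios and any labels $k,l$, the smallest margin $\Delta^{(k)}_i-\Delta^{(l)}_i$ over all scenarios can be computed in polynomial time, with $K$ part of the input. One can thus either certify that $i$ gets label $k$ in every scenario, or exhibit a scenario where it does not.*

*Proof.* Apply Theorem 1 to the margin (2), on the chain built in Section 2.3. ∎

Now let every node have a true label. We say that the classifier is *consistent for all seeds* if it labels all free nodes correctly for every correctly labeled seed set that meets every class. This is the property that de Lara and Bonald prove for the block model.

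**Theorem 2.** *On a labeled weighted graph of binary size $M$, consistency for all seeds can be decided in time $n^KM^{O(1)}$. When $K$ is part of the input, the problem is coNP-complete, even for integer weights bounded by a polynomial in $n$. Under the exponential time hypothesis, it cannot be solved in time $g(K)M^{o(K)}$ for any computable function $g$.*

*Proof.* A seed set meets every class if and only if it contains a set $S_0$ made of one node per class. Enumerate these sets $S_0$, the nodes $i\notin S_0$, and the labels $l$ other than the true label $k$ of $i$. In each case, minimize the margin (2) by Theorem 1, with $S_1$ the set of all nodes but $i$. The classifier is consistent for all seeds if and only if all these minima are positive.

A failing seed set can be checked in polynomial time, so the problem is in coNP. The lower bounds are proved in the appendix. ∎

Observe that the hardness comes only from the requirement that every class be represented. Once one seed per class is fixed, Corollary 1 handles all the remaining seeds in polynomial time, for any $K$.

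## 5 Examples

The following examples illustrate Algorithm 1 and show why two simpler approaches do not suffice.

### 5.1 Local search

Take a triangle with unit weights. Node 0 is a mandatory seed at temperature 0, and nodes 1 and 2 are optional seeds at temperatures 8 and 2. We minimize $T_1-4T_2$.

| Optional seeds used | $(T_1,T_2)$ | $T_1-4T_2$ |
|---|---|---|
| none | $(0,0)$ | $0$ |
| $\{1\}$ | $(8,4)$ | $-8$ |
| $\{2\}$ | $(1,2)$ | $-7$ |
| $\{1,2\}$ | $(8,2)$ | $0$ |

The set $\{2\}$ is not optimal, yet adding or removing one seed makes it strictly worse.

Now hold both optional seeds at temperature 2. The sets $\{1\}$ and $\{2\}$ give the crossing profiles $(2,1)$ and $(1,2)$. Algorithm 1 rewrites their average as $\frac34(2,2)+\frac14(0,0)$, a mixture of ordered equilibria.

### 5.2 Small seed sets

With two labels, consistency for all seeds can be checked on pairs of seeds. To see this, view the seeds as sources and sinks, as in Calder et al. (2020). The vector $LT^{(1)}$ is nonzero and has sum zero. It is nonnegative on seeds of label 1, nonpositive on seeds of label 2, and zero elsewhere. It is thus a nonnegative combination of vectors $e_j-e_{j'}$, where $j$ and $j'$ are seeds of labels 1 and 2. Now $\Delta^{(1)}=L^\dagger LT^{(1)}$, with $L^\dagger$ the pseudo-inverse of $L$. So $\Delta^{(1)}$ is a nontrivial nonnegative combination of the centered temperatures given by these pairs.

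With three labels, the only failing seed set can have $n-1$ nodes. Let the classes be $\{i,i'\}$, $\{o\}$ and a clique of $n-3$ nodes with edge weight $n$. Join $o$ to each node of the clique with weight 1. Join $i$ to $i'$ with weight 1, and to $o$ with weight $1+\varepsilon$.

By (3), only $i$ can be misclassified. Suppose that $i$ is free and that the clique has $s\ge1$ seeds. Then $\Delta^{(3)}_i<0$ and

$$n\big(\Delta^{(1)}_i-\Delta^{(2)}_i\big)=\frac{n-3-s}{1+ns}-\frac{(n-1)\varepsilon}{2+\varepsilon}.$$

For small $\varepsilon>0$, the classifier fails exactly when $s=n-3$.

## 6 Conclusion

Centering turns the search for the worst seeds into a stopping problem with a signed initial distribution. We have shown that this problem has an exact polynomial-time solution on every finite absorbing Markov chain. The guarantee known for the block model can therefore be tested on any graph with a fixed number of labels.

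The method has two limits. First, it does not handle a bound on the number of seeds, which makes (1) NP-hard by the vertex cover argument of Gionis et al. (2013). Indeed, join a mandatory seed at temperature 0 to all nodes of a cubic graph, and make these nodes optional seeds at temperature 1. A free node has temperature at most $3/4$, with equality exactly when all its neighbors are seeds. Maximizing $\bar T$ with $s$ optional seeds thus decides whether there is a vertex cover of size $s$.

Second, the method relies on the ellipsoid algorithm, and we make no claim about its speed in practice. Finding a combinatorial algorithm for (1) is left open.

## Appendix A: Proof of Lemma 1

Each of $\phi_1,\phi_2,\phi_3$ is nondecreasing and 1-Lipschitz. So $\Phi_\sigma$ is nondecreasing, and

$$|\Phi_\sigma(u)-\Phi_\sigma(u')|\le Q|u-u'|.$$

Some iterate of $\Phi_\sigma$ is therefore a contraction, and all orbits converge to a unique fixed point $v^\sigma$. It is pure because $\phi_k(x)\in\{0,x\}$.

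If $u\le\Phi_\sigma(u)$, the orbit of $u$ is nondecreasing, so $u\le v^\sigma$. The reverse case is the same. Hence $v^\sigma$ is the unique minimizer of $\sum_iu_i$ subject to $u\ge\Phi_\sigma(u)$, which is a linear program. ∎

## Appendix B: Proof of Lemma 2

*Vertices.* The set $\mathcal P$ is compact and convex, and its extreme points lie in $\ell(F)$. Let $u\in F$ be a vector that is not pure, so that some $u_i$ lies strictly between $0$ and $\hat u_i$. Let $Z$ be the diagonal matrix with $Z_{jj}=u_j/\hat u_j\in(0,1]$ if $u_j\ne0$, and $Z_{jj}=0$ otherwise. Then $u=Z\hat u$.

Since $0\le ZQ\le Q$, the vector $\eta=(I-ZQ)^{-1}e_i$ is well defined. It is nonzero, and it vanishes wherever $u$ does because $\eta=ZQ\eta+e_i$. The vectors $u'=u\pm\varepsilon\eta$ satisfy

$$u'=Z\hat u'\pm\varepsilon e_i.$$

They meet the constraints of $F$ at every $j\ne i$. For small $\varepsilon$, they also meet the constraint at $i$, which is strict at $u$, and they have the same signs as $u$. So $\ell(u)$ is the midpoint of two distinct points of $\mathcal P$. All extreme points are thus lifts of pure vectors, of which there are finitely many.

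*Simplex.* Let $I^+$ be the set of $i$ such that $u_i>0$ for some $u\in F$, and define $I^-$ likewise with $u_i<0$. Then $\dim\mathcal P\le|I^+|+|I^-|$.

We use the procedure of Chandrasekaran (1970). Start with $J=\emptyset$ and $u=0$. While some $i\notin J$ has $\hat u_i>0$, add $i$ to $J$ and replace $u$ by the pure vector $u'$ such that $u'=\hat u'$ on $J$ and $u'=0$ elsewhere. On $J$, the increment satisfies

$$(I-Q_{JJ})(u'-u)=\hat u_ie_i.$$

It is therefore nonnegative, and positive at $i$. So each successive vector is nonnegative, with support exactly $J$.

At the end, $u=\hat u^+$. By Lemma 1, $u$ is then the greatest element of $F$, so $J=I^+$. We have obtained $|I^+|$ linearly independent nonnegative pure vectors. Reversing all signs gives $|I^-|$ linearly independent nonpositive ones. Their lifts, together with $\ell(0)$, are affinely independent. ∎

## Appendix C: Proof of Lemma 3

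Let $\mu=(u+u')/2$ and $\delta^0=|u-u'|/2$. The continuous map

$$\delta\mapsto\max\big\{\delta^0,\ \ \mu-(\hat\mu-Q\delta)^+,\ \ -\mu-(\hat\mu+Q\delta)^-\big\}$$

sends the box $\delta^0\le\delta\le\max(\delta^0,|\mu|)$ into itself. By Brouwer's theorem, it has a fixed point $\delta$ in this box. Set $v=\mu+\delta$ and $w=\mu-\delta$. The fixed-point equation gives

$$v=\max\{u,\ u',\ u+u'-\hat w^+,\ -\hat v^-\},\qquad w=\min\{u,\ u',\ \hat w^+,\ u+u'+\hat v^-\}. \tag{6}$$

In particular $v\ge\max(u,u')$, $w\le\min(u,u')$, $v\ge-\hat v^-$ and $w\le\hat w^+$.

Since $Q\ge0$, both $\hat u$ and $\hat u'$ lie between $\hat w$ and $\hat v$. Moreover, $\hat u+\hat u'=\hat v+\hat w$. By the convexity of $x^+$ and $x^-$,

$$u+u'\le\hat u^++(\hat u')^+\le\hat v^++\hat w^+,$$

$$u+u'\ge-\hat u^--(\hat u')^-\ge-\hat v^--\hat w^-.$$

By monotonicity, $u$ and $u'$ also lie between $-\hat w^-$ and $\hat v^+$. So every term of the maximum in (6) is at most $\hat v^+$, and every term of the minimum is at least $-\hat w^-$. This proves that $v,w\in F$.

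Finally, the bounds on $\delta$ give

$$|v|+|w|=2\max(|\mu|,\delta)=2\max(|\mu|,\delta^0)=|u|+|u'|.$$

Together with $v+w=u+u'$, this yields $\ell(v)+\ell(w)=\ell(u)+\ell(u')$. ∎

## Appendix D: Proof of the lower bounds in Theorem 2

We reduce from Multicolored Clique. The input is a graph $H$ with $h=rN$ vertices and $E\ge1$ edges, partitioned into $r\ge2$ independent sets $V_1,\dots,V_r$ of size $N\ge2$. The question is whether $H$ has a clique of size $r$. This problem is NP-complete. Under the exponential time hypothesis, it has no algorithm running in time $g(r)h^{o(r)}$ (Cygan et al., 2015, Chapter 14).

*Construction.* Add four nodes $i,i',o,o'$, so that $n=h+4$. The sets $\{i,i'\}$, $\{o\}$ and $\{o'\}$ are the classes of labels 1, 2 and 3. Each $V_k$ is one further class, so $K=r+3$. Let

$$W=10h^3,\qquad \Theta=(W-1)(h-r)-2E+r(r-1)-1,$$

and note that $0<\Theta<W^2$. The edges are as follows.

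- The edges of $H$ have weight 1, and each $V_k$ is made a clique with weight $W$.
- Each vertex $x$ of $H$ is joined to $i'$ with weight 1, and to $o'$ with weight $\deg_H(x)$.
- Node $i$ is joined to $i'$ with weight $p=(n-1)W^2+\Theta$, and to $o$ with weight $q=(n-1)W^2-\Theta$.

Consider any seed set that meets all classes. It contains $o$ and $o'$.

*Only $i$ can be misclassified.* A free node of $V_k$ has total weight at least $W$ toward the seeds of $V_k$, and at most $2h$ toward other classes. The walk thus leaves $V_k$ before hitting a seed with probability at most $2h/W<1/n$, and (3) applies. If $i'$ is free, then $i$ is a seed and $T^{(1)}_{i'}\ge p/(p+h)>1-1/n$, so (3) applies again.

*The label of $i$.* Suppose that $i$ is free, so that $i'$ is a seed. For $l\ge3$ we have $T_i^{(l)}=0$, hence $\Delta_i^{(l)}<0$. The centered temperatures sum to zero, so $i$ is correctly classified if and only if $\Delta_i^{(1)}>\Delta_i^{(2)}$.

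Let $T=T^{(1)}-T^{(2)}$, let $U$ be the set of free vertices of $H$, and let $f=\sum_{x\in U}T_x$. Then $n\bar T=T_i+f$ and

$$(n-1)T_i=(n-1)\frac{p-q}{p+q}=\frac{\Theta}{W^2}.$$

So $i$ is correctly classified if and only if $W^2f<\Theta$.

*The value of $f$.* Let $s_k\ge1$ be the number of seeds in $V_k$. Let $X$ be the principal submatrix on $U$ of the Laplacian of the cliques $V_1,\dots,V_r$ with unit weights. Let $B$ be the principal submatrix on $U$ of $I+2D_H-A_H$, where $A_H$ and $D_H$ are the adjacency and degree matrices of $H$. The Dirichlet problem reads

$$(WX+B)T_U=\mathbf 1.$$

The eigenvalues of $X$ are at least 1, and $\xi=X^{-1}\mathbf 1$ equals $1/s_k$ on $U\cap V_k$. The matrix $B$ is positive semidefinite, with norm at most $3h$. Substituting $W\mathbf 1=(WX+B)\xi-B\xi$ in $f=\mathbf 1^\top(WX+B)^{-1}\mathbf 1$, we get

$$W^2f=W\,\mathbf 1^\top\xi-\xi^\top B\xi+R,\qquad R=\xi^\top B(WX+B)^{-1}B\xi,$$

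where $0\le R\le9h^3/W<1$.

If some $s_k\ge2$, then $\mathbf 1^\top\xi=\sum_k(N/s_k-1)\le h-r-1$. Since $h+2E\le h^2$, this gives

$$W^2f<W(h-r-1)+1\le\Theta.$$

If all $s_k=1$, let $E_S$ be the number of edges of $H$ between seeds. Then $\xi=\mathbf 1$ and $\xi^\top B\xi=h-r+2(E-E_S)$, so that

$$W^2f-\Theta=2E_S-r(r-1)+1+R.$$

This is positive if the seeds in $H$ form a clique, and negative otherwise.

Hence the classifier is consistent for all seeds if and only if $H$ has no clique of size $r$. The weights are integers bounded by a polynomial in $n$, and $K=r+3$, so both lower bounds follow. ∎
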